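\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.98truecm]{geometry}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\M{\mathbf{M}}
\DeclareMathOperator{\dive}{div}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\newtheorem{exam}[theo]{Example}

\title[The size of the boundary of optimal shapes]{The size of the boundary of optimal shapes for general integral functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the optimal domains $\O=\{u\ne0\}$ for integral functionals with $p$-growth on a bounded domain $D\subset\R^d$, with measurable coefficients, a positive volume cost and a source in $L^d$. The state $u$ may change sign. We prove that inside $D$ the topological boundary of $\O$ has locally finite $\HH^{d-1}$ measure, and that its measure in a ball of radius $r$ is $O(r^\beta)$ for some $\beta>d-p$. Counterexamples show that this cannot be improved to the classical exponent $d-1$. Every $\beta$ with $\max\{d-p,0\}<\beta<d-1$ is the exact growth exponent of the perimeter at some points of an optimal domain, and the bound $O(r^{d-1})$ can fail even for continuous coefficient matrices arbitrarily close to the identity. If the source is only in $L^q$ for all $q<d$, the boundary can have positive volume.
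\end{abstract}

\maketitle

\textbf{Keywords:} shape optimization, two-phase free boundaries, measurable coefficients, finite perimeter, Ahlfors regularity.

\textbf{2020 Mathematics Subject Classification:} 49Q10, 35R35, 49N60, 35J20, 28A75

\section{Introduction}\label{sintr}

Let $D$ be a bounded domain of $\R^d$, $d\ge2$, and let $p>1$. This paper is about the solutions of the shape optimization problem
\be\label{pb}
\min\big\{\F(\O):\O\subset D\big\},\qquad\F(\O)=\min\Big\{\int_\O f(x,u,\nabla u)\,dx:u\in W^{1,p}_0(\O)\Big\}.
\ee
The model integrand is
\be\label{model}
f(x,s,z)=\frac1p\big(A(x)z\cdot z\big)^{p/2}-g(x)s+\lambda,
\ee
where $\lambda>0$ and $A$ is {\it uniformly elliptic}, that is measurable and symmetric with eigenvalues between two positive constants. Buttazzo and Shrivastava \cite{bs} showed, for general integrands that are only measurable in $x$, that \eqref{pb} has a solution $\O=\{u\ne0\}$, and they gave conditions under which $\O$ is open and has finite perimeter. In the classical theory of Alt and Caffarelli \cite{ac} two further properties hold: the whole topological boundary has locally finite $\HH^{d-1}$ measure, and it satisfies the upper Ahlfors bound
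\be\label{ahl}
\HH^{d-1}\big(\partial\O\cap B_r(x)\big)\le Cr^{d-1}.
\ee
We ask how much of this is true for rough integrands and, as in \cite{bs}, with no sign condition on the state $u$. The first property survives and the second does not.

Theorem \ref{tupper} concerns integrands with $p$-growth, a positive volume cost and a source in $L^d$ (conditions (h1), (h2) below). It gives, locally in $D$,
$$\HH^{d-1}\big(\partial\O\cap B_r(x)\big)\le Cr^\beta\qquad\hbox{for some }\beta>d-p.$$
Under a further condition (h3), satisfied by \eqref{model}, the boundary is also rectifiable in $D$. For \eqref{model} with $A$ continuous and $g$ bounded, every $\beta<d-1$ is allowed (Corollary \ref{cupper}).

Our main results are two constructions that match these bounds. Both use the integrand \eqref{model} in a ball, with a smooth source, and work for all $d\ge2$ and $p>1$. In Theorem \ref{tmeas}, given $\max\{d-p,0\}<\beta<d-1$, we find a uniformly elliptic $A$ for which the perimeter of $\O$ in $B_r(x)$ is comparable to $r^\beta$, at all points $x$ of a set of dimension as close to $\beta$ as we wish. In Theorem \ref{tcont} the matrix $A$ is continuous and arbitrarily close to the identity, and at one point the perimeter exceeds $r^{d-1}$ by any prescribed factor that grows more slowly than all powers of $1/r$. In both cases the optimal domain is unique up to Lebesgue negligible sets, so \eqref{ahl} fails for {\it every} solution of \eqref{pb}. Finally, Example \ref{exfat} shows that the summability exponent $d$ of the source cannot be lowered.

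For sign-changing states, the known regularity theory relies on Lipschitz estimates. For $p=2$ these are proved in \cite{acf} and \cite{bhp} for the Laplacian and in \cite{dest1} for H\"older coefficients; for Ahlfors regularity of the free boundary see \cite{det}. For measurable coefficients the closest work is by dos Prazeres and Teixeira \cite{dpt}. They prove that {\it nonnegative} minimizers grow linearly at the free boundary and that its Hausdorff dimension is less than $d$, and they reach dimension $d-1$ under an extra assumption on the medium. We are not aware of earlier bounds on the Hausdorff measure of the topological boundary for sign-changing states in measurable media, or of minimizers for \eqref{model} with bounded source that violate \eqref{ahl}.

Theorem \ref{tupper} combines a local form of the perimeter estimate of Bucur \cite{bu}, already used in \cite{bs}, with a density property of the kind proved for the Laplacian by Bucur and Velichkov \cite{bv}. In the counterexamples we build the state first and then compute the coefficients, as David and Mayboroda do in \cite{dm}. We concentrate the flux that crosses the nodal set, as in the non-Lipschitz solutions of \cite{me} and \cite{jmv}. We then spread it over a much larger area by adding bumps repeatedly, an idea that comes from the pseudocircles of Keldysh and Lavrentiev \cite{kl} and the pseudospheres of Lewis and Vogel \cite{lv}. At the end we open thin pools where $u=0$; pools between two phases were exhibited for the Laplacian in \cite{dest2}. The point is that all this can be done so that a calibration proves global minimality.

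\section{Setting of the problem and known results}\label{sset}

We write $p'=p/(p-1)$, and $P(\O;V)$ for the De Giorgi perimeter of $\O$ in an open set $V$. The admissible sets in \eqref{pb} are the $p$-quasi open subsets of $D$, as in \cite{bs}. We assume that, for a constant $L\ge1$ and a nonnegative $a\in L^d(D)$:
\begin{itemize}
\item[(h1)]$f$ is measurable in $x$, convex in $z$, and
$$|f(x,s,z)-f(x,t,z)|\le|s-t|\big(a(x)+L|z|^p\big);$$
\item[(h2)]$L^{-1}(1+|z|^p)-a(x)|s|\le f(x,s,z)\le L(1+|z|^p)+a(x)|s|$.
\end{itemize}
For rectifiability we also use the condition
\begin{itemize}
\item[(h3)]$L^{-1}|z|^p\le f(x,0,z)-f(x,0,0)\le L|z|^p$.
\end{itemize}
The integrand \eqref{model} satisfies all three when $g\in L^d(D)$.

Following \cite{bs}, we consider on $W^{1,p}_0(D)$ the functional
\be\label{J}
\begin{split}
J(v)&=\int_{\{v\ne0\}}f(x,v,\nabla v)\,dx\\
&=\int_D\big[f(x,v,\nabla v)-f(x,0,0)\big]\,dx+\int_{\{v\ne0\}}f(x,0,0)\,dx.
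\end{split}
\ee
It has a minimizer by the direct method, since $W^{1,p}_0(D)$ is compactly embedded in $L^{d/(d-1)}(D)$. For $v\in W^{1,p}_0(\O)$ we have
$$\int_\O f(x,v,\nabla v)\,dx=J(v)+\int_{\O\cap\{v=0\}}f(x,0,0)\,dx,$$
and $f(x,0,0)>0$. Hence $\{u\ne0\}$ solves \eqref{pb} for every minimizer $u$ of $J$, and every solution of \eqref{pb} differs from such a set by a Lebesgue negligible set. In particular, if $J$ has only one minimizer, all optimal domains have the same perimeter in every open set.

We need two classical results on quasi-minima, due to Giaquinta and Giusti \cite{gg} and to DiBenedetto and Trudinger \cite{dt}; see also \cite[Chapter 7]{giu}.

\begin{theo}\label{tknown}
{\rm(i)} Let $V\subset D$ be open and assume that, for $x\in V$,
$$L^{-1}|z|^p-a(x)|s|\le f(x,s,z)\le L(1+|z|^p)+a(x)|s|.$$
Then every minimizer $u$ of $J$ is locally H\"older continuous in $V$, with local bounds depending only on $d,p,L,V,\|a\|_{L^d}$ and $\|u\|_{L^p(V)}$.

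{\rm(ii)} Let $u\in W^{1,p}(B_r)$ and $G\in L^d(B_r)$ be nonnegative, let $Q\ge1$, and assume that
\be\label{qmin}
\int_{\{\varphi\ne0\}}|\nabla u|^p\,dx\le Q\int_{\{\varphi\ne0\}}\big(|\nabla(u+\varphi)|^p+G\big)\,dx\qquad\hbox{for all }\varphi\in W^{1,p}_0(B_r).
\ee
Then, with $C=C(d,p,Q)$,
$$\sup_{B_{r/2}}u\le C\Big(\inf_{B_{r/2}}u+r^{1/p'}\|G\|_{L^d(B_r)}^{1/p}\Big).$$
\end{theo}

Statement (ii) is often given for $p\le d$. The other case follows by adding dummy variables up to the dimension $\lfloor p\rfloor+1$, which is less than $pd$.

\section{Cases when the boundary has finite Hausdorff measure}\label{supper}

In this section (h1) and (h2) hold, $u$ is a minimizer of $J$, and
$$\O=\{u\ne0\},\qquad\O^\pm=\{\pm u>0\}.$$
These sets are open by Theorem \ref{tknown}. The assumptions are invariant under $(s,z)\mapsto(-s,-z)$, so whatever we prove for $\O^+$ also holds for $\O^-$. For balls centered at a given point $x_0$ we set
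$$e(r)=\int_{B_r\cap\O^+}(1+|\nabla u|^p)\,dx,\qquad I(r)=\int_{B_r}(u^+)^p\,dx.$$

\begin{lemm}\label{lcacc}
There are $r_0,C>0$ such that $e(\rho)\le C(r-\rho)^{-p}I(r)$ whenever $B_r\subset D$ and $0<\rho<r\le r_0$.
\end{lemm}

\begin{proof}
Let $\rho\le\rho_1<\rho_2\le r$ and let $\eta$ be a cut-off function between $B_{\rho_1}$ and $B_{\rho_2}$. The competitor $u-\eta u^+$ differs from $u$ only in $B_{\rho_2}\cap\O^+$ and vanishes in $B_{\rho_1}\cap\O^+$. By (h2),
$$e(\rho_1)\le C\big(e(\rho_2)-e(\rho_1)\big)+\frac{C\,I(r)}{(\rho_2-\rho_1)^p}+C\int_{B_{\rho_2}}au^+\,dx.$$
The Sobolev inequality in $W^{1,1}(B_{\rho_2})$ and the inequality $t\le1+t^p$ give
$$\int_{B_{\rho_2}}au^+\,dx\le C\|a\|_{L^d(B_r)}\int_{B_{\rho_2}}\Big(|\nabla u^+|+\frac{u^+}{\rho_2}\Big)dx\le C\|a\|_{L^d(B_r)}\Big(e(\rho_2)+\frac{I(r)}{\rho_2^p}\Big).$$
For $r_0$ small we obtain $e(\rho_1)\le\vartheta e(\rho_2)+C(\rho_2-\rho_1)^{-p}I(r)$ with a fixed $\vartheta<1$, and we conclude by the iteration lemma \cite[Lemma 6.1]{giu}.
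\end{proof}

\begin{lemm}\label{lnondeg}
There is $\kappa>0$ such that, if $x_0\in\overline{\O^+}\cap D$, then $I(r)\ge\kappa r^{d+p}$ whenever $B_r\subset D$ and $r\le r_0$. Moreover $\O^+$ does not have density zero at $x_0$.
\end{lemm}

\begin{proof}
If $|\O^+\cap B_\rho|\le|B_\rho|/2$, the $W^{1,1}$ Sobolev--Poincar\'e inequality for $(u^+)^p$ and the H\"older inequality give
\be\label{fk}
I(\rho)\le C|\O^+\cap B_\rho|^{p/d}\,e(\rho)\le Ce(\rho)^{1+p/d}.
\ee
Suppose $I(r)<\kappa r^{d+p}$, and set $\rho_j=(2^{-1}+2^{-j-2})r$ and $y_j=r^{-d}e(\rho_j)$. By Lemma \ref{lcacc} we have $y_0\le C\kappa$. For $\kappa$ small \eqref{fk} therefore applies to every $\rho_j$, and Lemma \ref{lcacc} gives
$$y_{j+1}\le C2^{jp}y_j^{1+p/d}.$$
If $\kappa$ is small enough this forces $y_j\to0$. Then $\O^+\cap B_{r/2}$ is empty, a contradiction.

If $\O^+$ had density zero at $x_0$, the first inequality in \eqref{fk} and Lemma \ref{lcacc} would give $I(r)/I(2r)\to0$ as $r\to0$. Then $I(r)$ would decay faster than every power of $r$, against the bound just proved.
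\end{proof}

\begin{lemm}\label{llin}
Assume that $u\ge0$ in $B_R(x_0)\Subset D$ and $u(x_0)=0$, and set $S(r)=\sup_{B_r}u$. Then
$$S(r)\le C_0r+4(r/R)^2S(R)\qquad\hbox{for }r\le R,$$
where $C_0$ depends only on $d,p,L,\|a\|_{L^d}$. If in addition {\rm(h3)} holds and $\{u=0\}$ has density zero at $x_0$, then $S(r)=o(r)$.
\end{lemm}

\begin{proof}
Given $\varphi\in W^{1,p}_0(B_r)$, we replace $u$ in $B_r$ by $\min\{(u+\varphi)^+,S(r)\}$, which equals $u$ where $\varphi=0$. Minimality and (h2) give \eqref{qmin} with $Q=Q(L)$ and $G=1+S(r)a$. By Theorem \ref{tknown}, the ratio $\psi(r)=S(r)/r$ satisfies
$$\psi(r/2)\le C\big(1+\psi(r)\big)^{1/p}\le C'+\psi(r)/2.$$
Hence $\psi(2^{-j}R)\le2C'+2^{-j}\psi(R)$, and the first statement follows.

If (h3) holds and $r$ is so small that $S(r)\le(2L^2)^{-1}$, then by (h1)
$$(2L)^{-1}|z|^p-S(r)a\le f(x,s,z)-f(x,0,0)\le2L|z|^p+S(r)a\qquad\hbox{for }0\le s\le S(r).$$
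The same comparison, with the second expression in \eqref{J}, now gives \eqref{qmin} with $G=1_{\{u=0\}}+S(r)a$. Since $S(r)=O(r)$ and $\{u=0\}$ has density zero, we have $\|G\|_{L^d(B_r)}=o(r)$. Theorem \ref{tknown} then gives $S(r/2)=o(r)$.
\end{proof}

Recall that the essential boundary $\partial^eE$ of a set $E$ consists of the points where $E$ has neither density $0$ nor density $1$.

\begin{theo}\label{tupper}
Assume {\rm(h1)} and {\rm(h2)}, let $u$ be a minimizer of $J$, and let $\O=\{u\ne0\}$. For every $D'\Subset D$ there are $C,r_1>0$ such that, for $x_0\in\partial\O\cap D'$ and $r\le r_1$,
\be\label{upper}
\HH^{d-1}\big(\partial\O\cap B_r(x_0)\big)\le Cr^{d-p}\sup_{B_{4r}(x_0)}|u|^{p-1}.
\ee
In particular, for some $\beta>d-p$,
\be\label{upperb}
\HH^{d-1}\big(\partial\O\cap B_r(x_0)\big)\le Cr^\beta.
\ee
If {\rm(h3)} also holds, then $\partial\O\cap D=(\partial^e\O^+\cup\partial^e\O^-)\cap D$, and this set is countably $\HH^{d-1}$-rectifiable.
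\end{theo}

\begin{proof}
Set $S=\sup_{B_{4r}}|u|$ and $\Lambda=r^{d-p}S^{p-1}$. We take $r_1$ so small that $B_{4r}\Subset D$, $4r\le r_0$ and $S\le1$. By Lemma \ref{lnondeg} we have $S\ge cr$, so $\Lambda\ge cr^{d-1}$. The H\"older inequality and Lemma \ref{lcacc} then give
\be\label{bounds}
\int_{B_{2r}}a\,dx\le C\Lambda,\qquad\int_{B_{2r}\cap\O^+}\big(1+|\nabla u|^p+au\big)\,dx\le CS\Lambda.
\ee
By convexity and (h2),
$$|f(x,s,z)-f(x,s,w)|\le C\big(1+|z|^p+|w|^p+a(x)|s|\big)^{1/p'}|z-w|.$$
Let $0<t\le r$, let $\eta$ be a cut-off function between $B_r$ and $B_{2r}$, and compare $u$ with $u-\min\{u^+,t\eta\}$. We obtain
\[\begin{split}
\int_{\{0<u\le t\eta\}}f(x,u,\nabla u)\,dx
&\le\int_{\{u>t\eta\}}\big[f(x,u-t\eta,\nabla u-t\nabla\eta)-f(x,u,\nabla u)\big]\,dx\\
&\le Ct\int_{B_{2r}\cap\O^+}\Big[a+|\nabla u|^p+\frac1r\big(1+|\nabla u|^p+au\big)^{1/p'}\Big]dx.
\end{split}\]
By \eqref{bounds} and the identity $r^{d/p-1}(S\Lambda)^{1/p'}=\Lambda$, the right-hand side is at most $Ct\Lambda$. Using (h2) on the left-hand side,
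\be\label{strip}
\int_{B_r\cap\{0<u\le t\}}(1+|\nabla u|^p)\,dx\le Ct\Lambda\qquad\hbox{for }0<t\le r.
\ee
The coarea formula gives $\int_0^tP(\{u>\tau\};B_r)\,d\tau\le Ct\Lambda$, and so $P(\O^+;B_r)\le C\Lambda$ by lower semicontinuity. By the theorems of De Giorgi and Federer \cite[Section 3.5]{afp}, the set $\partial^e\O^+\cap B_r$ is countably $\HH^{d-1}$-rectifiable and has measure at most $C\Lambda$.

By Lemma \ref{lnondeg}, the rest of $\partial\O^+\cap B_r$ is the set $Y$ of its points where $\O^+$ has density $1$. At a point $y\in Y$ the set $\O^-$ has density zero. Hence $y\notin\overline{\O^-}$, again by Lemma \ref{lnondeg}, so $u\ge0$ near $y$ and Lemma \ref{llin} applies. Under (h3) its last statement contradicts Lemma \ref{lnondeg}, so $Y$ is empty.

Without (h3), Lemma \ref{llin} shows that $Y$ is the increasing union of the sets $Y_k$ of those $y\in Y$ for which $B_{1/k}(y)\subset B_r$ and
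$$\big|B_\rho(y)\cap\{0<u\le2C_0\rho\}\big|\ge|B_\rho|/2\qquad\hbox{for all }\rho\le1/k.$$
By \eqref{strip}, for small $\rho$ a $2\rho$-separated subset of $Y_k$ has at most $C\Lambda\rho^{1-d}$ points. Hence $\HH^{d-1}(Y_k)\le C\Lambda$ for every $k$, and $\HH^{d-1}(Y)\le C\Lambda$.

The same holds for $\O^-$, and $\partial\O=\partial\O^+\cup\partial\O^-$ in $D$. This proves \eqref{upper} and the last statement. If $\alpha>0$ is a H\"older exponent of $u$ near $\overline{D'}$, we get \eqref{upperb} with $\beta=d-p+\alpha(p-1)$.
\end{proof}

\begin{coro}\label{cupper}
In Theorem \ref{tupper} we may take $\beta=d-1$ if $u\ge0$. We may take any $\beta<d-1$ if $f$ has the form \eqref{model} with $A$ continuous and $g$ bounded.
\end{coro}

\begin{proof}
The first statement follows from \eqref{upper} and Lemma \ref{llin}. For the second we need $u\in C^{0,\alpha}_{loc}(D)$ for all $\alpha<1$, which is the usual freezing argument. Let $H_0(z)=\frac1p(A(x_0)z\cdot z)^{p/2}$ and let $w$ minimize $\int_{B_R}H_0(\nabla w)\,dx$ with $w=u$ on $\partial B_R(x_0)$. Since $|w|\le\sup_{B_R}|u|$, the minimality of $u$ gives, locally uniformly as $R\to0$,
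$$\int_{B_R}\big[H_0(\nabla u)-H_0(\nabla w)\big]\,dx\le o(1)\int_{B_R}|\nabla u|^p\,dx+CR^d.$$
By homogeneity and strict convexity, for every $\eta>0$,
$$|z-\xi|^p\le\eta|\xi|^p+C_\eta\big[H_0(z)-H_0(\xi)-\nabla H_0(\xi)\cdot(z-\xi)\big].$$
We combine these facts with the Euler--Lagrange equation of $w$ and the bound $\sup_{B_{R/2}}|\nabla w|^p\le CR^{-d}\int_{B_R}|\nabla w|^p\,dx$ of \cite{db}. For $r<R$ and $R$ small we get
$$\int_{B_r}|\nabla u|^p\,dx\le C\big((r/R)^d+\eta\big)\int_{B_R}|\nabla u|^p\,dx+C_\eta R^d.$$
By iteration $\int_{B_r}|\nabla u|^p\,dx=O(r^{\gamma})$ for every $\gamma<d$, and Morrey's theorem applies.
\end{proof}

\section{Building blocks for the counterexamples}\label{sblocks}

For vectors $E,\sigma\in\R^d$ with $\sigma\cdot E>0$ we define
$$\M(E,\sigma)=\mathrm{Id}-\frac{E\otimes E}{|E|^2}+\frac{\sigma\otimes\sigma}{(\sigma\cdot E)^{2/p'}}.$$
This matrix is symmetric, positive definite and smooth in $(E,\sigma)$, and it is the identity when $\sigma=|E|^{p-2}E$. The strictly convex function $H(z)=\frac1p(\M z\cdot z)^{p/2}$ satisfies $H(E)=\sigma\cdot E/p$ and $\nabla H(E)=\sigma$. Therefore
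\be\label{young}
H(z)-\sigma\cdot z+\frac{\sigma\cdot E}{p'}\ge0,\qquad\hbox{with equality only for }z=E.
\ee

We work with triples $(u,E,\sigma)$. Here $u$ is the state, $\sigma$ is its flux, and $E$ is an extension of $\nabla u$ from $\{u\ne0\}$ to the set where $u$ vanishes. Let $B$ be the unit ball of $\R^d$, let $B'$ be that of $\R^{d-1}$, and write $x=(x',x_d)$. A {\it block} is a triple on $B$, with $u$ Lipschitz and $E,\sigma$ continuous, such that
\begin{itemize}
\item $(u,E,\sigma)=(x_d,e_d,e_d)$ near $\partial B$;
\item $\dive\sigma=0$ and $\sigma\cdot E>0$ in $B$;
\item $E=\nabla u$ a.e. on $\{u\ne0\}$.
\end{itemize}
A smooth diffeomorphism $\Phi$ of $B$ that is the identity near $\partial B$ defines a block by
\be\label{diffeo}
u=\Phi_d,\qquad E=\nabla\Phi_d,\qquad\sigma=(\det D\Phi)(D\Phi)^{-1}e_d.
\ee
Indeed $\dive\sigma=0$ by the Piola identity, and $\sigma\cdot E=\det D\Phi$. For these blocks $\{u=0\}$ is Lebesgue negligible.

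A {\it cell of intensity} $\theta>0$ of a triple is a ball $B_r(y)$ on which, for some unit vector $\nu$,
$$u=\theta^{1/(p-1)}(x-y)\cdot\nu,\qquad E=\theta^{1/(p-1)}\nu,\qquad\sigma=\theta\nu.$$
To {\it insert} a block $(u_*,E_*,\sigma_*)$ in this cell, we choose a rotation $O$ with $Oe_d=\nu$ (the identity if $\nu=e_d$) and redefine the triple at $y+rO\xi$, $\xi\in B$, as
$$\big(r\theta^{1/(p-1)}u_*(\xi),\ \theta^{1/(p-1)}OE_*(\xi),\ \theta O\sigma_*(\xi)\big).$$
Nothing changes near the boundary of the cell, and $\dive\sigma$ is unchanged. Inside the cell
\be\label{scaling}
\sigma\cdot E=\theta^{p'}\sigma_*\cdot E_*,\qquad\M(E,\sigma)=O\,\M(E_*,\sigma_*)\,O^T.
\ee
The cells of the block become cells of the new triple, with intensities multiplied by $\theta$. By the second identity in \eqref{scaling}, repeated insertions do not deteriorate the ellipticity.

The first block concentrates the flux.

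\begin{lemm}\label{lconc}
There is $c_0=c_0(d)\in(0,1)$ with the following property. Let $m\ge1$ be an integer and let $\rho>0$, $\theta>1$ satisfy
\be\label{param}
(m+1)\,\theta\rho^{d-1}\le c_0,\qquad\theta^{1/(p-1)}\rho\le1/4.
\ee
Then there are $m+1$ balls of radius $\rho$ with disjoint closures in $B_{1/2}$, and a smooth family $(\Phi^t)_{t\in[0,1]}$ of diffeomorphisms with $\Phi^0=\mathrm{id}$, such that these balls are cells of intensity $\theta^t$, with $\nu=e_d$, of the block defined by $\Phi^t$.
\end{lemm}

\begin{proof}
Let $T=\mathrm{diag}(\theta^{1/(d-1)},\dots,\theta^{1/(d-1)},\theta^{1/(p-1)})$. If $c_0$ is small, $B_{1/2}\cap\{x_d=0\}$ contains $m+1$ disjoint closed discs of radius $\theta^{1/(d-1)}\rho$; let $y_i$ be their centers. The ellipsoids $y_i+T\overline{B_\rho}$ are disjoint compact subsets of $B$. Let $\Phi^t$ be the flow of a field in $C_c^\infty(B;\R^d)$ that equals $(\log T)(x-y_i)$ on the $i$-th ellipsoid. Since $T^tB_\rho\subset TB_\rho$ for $t\in[0,1]$, we have $\Phi^t(x)=y_i+T^t(x-y_i)$ on $B_\rho(y_i)$. There \eqref{diffeo} gives $u=\theta^{t/(p-1)}x_d$ and $\sigma=\theta^te_d$.
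\end{proof}

The second block lowers the intensity slightly, while almost all the flux still passes through its cells.

\begin{lemm}\label{lspread}
Let $\eta\in(0,1)$. If $\theta<1$ is close enough to $1$, then for every $M\in(0,1/\theta)$ there is a block of the form \eqref{diffeo}, with $\|D\Phi-\mathrm{Id}\|\le\eta$, that has finitely many disjoint cells of intensity $\theta$ whose radii satisfy $\sum_i\rho_i^{d-1}=M$.
\end{lemm}

\begin{proof}
Set $\tau=(\theta^{-2}-1)^{1/2}$ and fix $M'\in(M,1/\theta)$. Choose $\delta>0$ so that the set $G=\{\delta<|y'|<1-\delta\}\subset B'$ satisfies $|G|/\theta>M'|B'|$. Let $\phi\in C_c^\infty(B)$ be radial, with $|\nabla\phi|\le1$ everywhere and $|\nabla\phi|=1$ for $\delta\le|y|\le1-\delta$. Let $\nu(y')$ be the upward unit normal to the graph of $\tau\phi(\cdot,0)$, and let $\Gamma$ be the part of this graph over $G$. Its area element is $(1+\tau^2)^{1/2}=1/\theta$.

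Take $X\in C_c^\infty(B';\R^d)$ with $X=\theta^{-1/(p-1)}\nu-e_d$ on $G$ and $|X|\le C\tau$. Take $\chi\in C_c^\infty(\R)$ with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi'|\le1$. For small $\ell>0$ the map
$$\Psi(y)=y+\tau\phi(y)e_d+\ell\chi(y_d/\ell)X(y')$$
is the identity outside a compact subset of $B$ and satisfies $\|D\Psi-\mathrm{Id}\|\le C\tau$, with $C=C(d,p)$. For $\theta$ close to $1$ it is thus a diffeomorphism, and $\Phi_0=\Psi^{-1}$ satisfies $\|D\Phi_0-\mathrm{Id}\|\le\eta/2$.

At a point of $G\times\{0\}$, the differential $D\Psi$ maps $e_d^\perp$ onto $\nu^\perp$ with Jacobian $1/\theta$, and maps $e_d$ to $\theta^{-1/(p-1)}\nu$. Hence $\det D\Psi=\theta^{-p'}$ there, and the block defined by $\Phi_0$ satisfies
\be\label{onG}
u=0,\qquad\nabla u=\theta^{1/(p-1)}\nu,\qquad\sigma=\theta\nu\qquad\hbox{on }\Gamma.
\ee

We have $\HH^{d-1}(\Gamma)>M'|B'|$. By the Vitali covering theorem, for every small $r$ there are finitely many disjoint balls $B_{r_i}(x_i)\Subset B$ with $x_i\in\Gamma$, $r_i\le r$ and $\sum r_i^{d-1}\ge M'$. Let $k=(M/M')^{1/(d-1)}<1$. In each $B_{r_i}(x_i)$ we use a cut-off function to replace $\Phi_0$, on $B_{kr_i}(x_i)$, by its first order Taylor polynomial at $x_i$. This changes the differential by $O(r)$. For $r$ small the new map $\Phi$ satisfies $\|D\Phi-\mathrm{Id}\|\le\eta$, and so it is a diffeomorphism. By \eqref{onG} the balls $B_{kr_i}(x_i)$ are cells of intensity $\theta$. We have $\sum(kr_i)^{d-1}\ge M$, and we shrink the balls to obtain equality.
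\end{proof}

We say that a triple has {\it threshold} $\mu$ in a set if, almost everywhere in that set,
$$\sigma\cdot E>\mu\quad\hbox{on }\{u\ne0\},\qquad\sigma\cdot E<\mu\quad\hbox{on }\{u=0\}.$$
The third block opens a pool. Until the end of this section the constants $c,C>0$ depend only on $d$ and $p$.

\begin{lemm}\label{lpool}
For every $\eps\in(0,1/2)$ there is a block with threshold $1-\eps$ such that $\sigma=e_d$, $|E-e_d|\le C\eps$ and $c\le P(\{u\ne0\};B)\le C$.
\end{lemm}

\begin{proof}
Fix a smooth $k:\R^{d-1}\to[0,1/8]$ with $\{k>0\}=\{|x'|<1/8\}$. Set $h=\eps k$ and $Z=\{|x_d|<h(x')\}\subset B_{1/4}$. Let $\zeta$ be a smooth radially nondecreasing function, equal to $0$ in $B_{1/4}$ and to $1$ outside $B_{1/2}$. We define
$$t=\mathrm{sign}(x_d)(|x_d|-h)^+,\qquad w=(1-\eps)t+\eps t^3,\qquad u=\zeta x_d+(1-\zeta)w.$$
Then $\{u=0\}=\{|x_d|\le h\}$. This set agrees a.e. with $Z$, and $c\le P(Z;B)\le C$.

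On $\{u\ne0\}$ we have $|w-x_d|+|\nabla w-e_d|\le C\eps$, so $|\nabla u-e_d|\le C\eps$. Moreover
$$\partial_du=\zeta+(1-\zeta)(1-\eps+3\eps t^2)+(x_d-w)\partial_d\zeta>1-\eps,$$
because $|w|\le|x_d|$ and $x_d\partial_d\zeta\ge0$ make the last term nonnegative. Since $\nabla h=0$ where $h=0$, the gradient $\nabla u$ extends continuously from $\{u\ne0\}$ to $B\setminus Z$. We call this extension $E$, and in $Z$ we set
$$E=(1-\eps)\Big[(1-h^2+x_d^2)\,e_d-\frac{x_d}{h}\nabla h\Big].$$
The two definitions match on $\partial Z$, so $E$ is continuous. In $Z$ we have $|E-e_d|\le C\eps$ and $0<E\cdot e_d<1-\eps$.
\end{proof}

Together, the last two lemmas produce an arbitrarily large perimeter with an arbitrarily small change of the coefficients.

\begin{prop}\label{pcrumple}
There is $\eps_0=\eps_0(d,p)\in(0,1/2)$ such that, for all $\eps\in(0,\eps_0]$ and $\mu\in(0,1/2]$, there is a block with threshold $\mu$ satisfying $|E|\le2$, $|\sigma|\le2$ and
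$$\|\M(E,\sigma)-\mathrm{Id}\|\le C\eps\le\frac12,\qquad c\mu^{-1/p'}\le P(\{u\ne0\};B)\le C\mu^{-1/p'}.$$
\end{prop}

\begin{proof}
Define $\theta_*<1$ by $(1-\eps)\theta_*^{p'}=\mu$. For $n$ large we apply Lemma \ref{lspread} with $\theta=\theta_*^{1/n}$ and $M=2^{-1/n}/\theta$, and obtain a block with
$$|E-e_d|\le\eps,\qquad|\sigma-e_d|\le\eps,\qquad\sigma\cdot E>1-\eps.$$
We insert this block in each of its own cells, then in each of the new cells, and so on, until we have $n$ generations of cells. Those of the last generation have intensity $\theta_*$, and the $(d-1)$-th powers of their radii add up to $M^n=1/(2\theta_*)$. In each of them we insert the block of Lemma \ref{lpool}. The perimeter is then comparable to $1/\theta_*$, and hence to $\mu^{-1/p'}$.

All insertions took place in cells with intensity in $[\theta_*,1]$. By \eqref{scaling}, this gives the bounds on $E$, $\sigma$ and $\M$ if $\eps_0$ is small. Outside the last cells we have $u\ne0$ a.e. and $\sigma\cdot E>(1-\eps)\theta_*^{p'}=\mu$. Inside them the threshold is $\mu$ by Lemma \ref{lpool} and \eqref{scaling}.
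\end{proof}

\section{Optimal domains that are not Ahlfors regular}\label{scounter}

In this section $D=B_{3/2}$. We first fix the source. Let
$$\Sigma(x)=-\sin(\pi|x|)\,\frac{x}{|x|},$$
which is a smooth field, and let $U$ be the radial $C^1$ function with $|\nabla U|^{p-2}\nabla U=\Sigma$ and $U=0$ on $\partial D$. By the symmetry of the sine, $U$ is positive for $|x|<1/2$ and negative for $1/2<|x|<3/2$. In particular $U$ does not vanish on the compact set
$$N=\{x\in D:|\Sigma|\le1/2\}=\{|x|\le1/6\}\cup\{5/6\le|x|\le7/6\}.$$

Near the point $-e_d/2$ the function $U$ is smooth, and at this point $U=0$ and $\nabla U=e_d$. With a cut-off function we replace $U$ by its first order Taylor polynomial on a ball $B_0$ of small radius $R<1/8$ centered there, without changing it outside the doubled ball. We still write $U$ for the new function, and $\Sigma=|\nabla U|^{p-2}\nabla U$. If $R$ is small, then $\Sigma$ is still smooth, $N$ is unchanged and $\{U=0\}$ is negligible. The ball $B_0$ is now a cell of intensity $1$ of the triple $(U,\nabla U,\Sigma)$. We set
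\be\label{source}
g=-\dive\Sigma\in C^\infty(\overline D).
\ee

\begin{prop}\label{pcalib}
There is $\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$ and let $(u,E,\sigma)$ be a triple on $D$, equal to $(U,\nabla U,\Sigma)$ outside $B_0$, such that
$$u\in W^{1,p}_0(D),\qquad\sigma\in L^{p'}(D;\R^d),\qquad-\dive\sigma=g,\qquad E=\nabla u\ \hbox{ a.e. on }\{u\ne0\}.$$
Assume that in $B_0$ we have $\sigma\cdot E>0$ a.e., the matrix $A=\M(E,\sigma)$ is uniformly elliptic, and the triple has threshold $p'\lambda$. Set $A=\mathrm{Id}$ outside $B_0$. Then $u$ is the only minimizer of $J$ for the integrand \eqref{model}.
\end{prop}

\begin{proof}
We require $p'\lambda_0<2^{-p'}$. Set $q=\sigma\cdot E/p'$, which is integrable because $q\le C|\sigma|^{p'}$ by ellipticity, and
$$W(x,z)=\frac1p\big(A(x)z\cdot z\big)^{p/2}-\sigma(x)\cdot z+q(x).$$
By \eqref{young} in $B_0$, and by the Young inequality outside, $W\ge0$ with equality only for $z=E(x)$. Since $g=-\dive\sigma$, every $v\in W^{1,p}_0(D)$ satisfies
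$$J(v)+\int_Dq\,dx=\int_Dj_v\,dx,\qquad\hbox{where }j_v=W(x,\nabla v)+\lambda1_{\{v\ne0\}}.$$
Note that $j_v\ge\lambda$ on $\{v\ne0\}$ and $j_v=q$ a.e. on $\{v=0\}$. Outside $B_0\cup N$ we have $q=|\Sigma|^{p'}/p'>\lambda$. Together with the threshold assumption this gives, almost everywhere,
\be\label{ju}
j_u=\min\{\lambda,q\}\ \hbox{ and }\ q\ne\lambda\quad\hbox{in }D\setminus N,\qquad j_u=\lambda\quad\hbox{in }N.
\ee

Let $v$ be a minimizer of $J$. We claim that $v\ne0$ on $N$ if $\lambda_0$ is small. Indeed,
$$\int_DW(x,\nabla v)\,dx\le\int_Dj_u\,dx\le\lambda|D|.$$
On the connected set $V=D\setminus\overline{B_0}$ the function $W$ depends only on $U$, and strict convexity gives $|z-\nabla U|^p\le\eta+C_\eta W(x,z)$ for every $\eta>0$. Since $v=U=0$ on $\partial D$, the Poincar\'e inequality shows that $\|v-U\|_{W^{1,p}(V)}\to0$ as $\lambda\to0$, uniformly with respect to the triple and to the choice of $v$. Theorem \ref{tknown}(i) gives local H\"older bounds for $v$ in $V$ with the same uniformity. Hence $v\to U$ uniformly on $N$, and the claim follows.

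By the claim and \eqref{ju} we have $j_v\ge j_u$ a.e., so equality holds a.e. by minimality. Where $u\ne0$ this forces $v\ne0$ and $\nabla v=E=\nabla u$. Where $u=0$ it gives $j_v<\lambda$, so $v=0$. Thus $\nabla v=\nabla u$ a.e., and $v=u$.
\end{proof}

We now assemble the blocks.

\begin{prop}\label{pmain}
Let $m,\rho,\theta$ be as in Lemma \ref{lconc}, let $(t_n)_{n\ge1}$ be a sequence in $(0,1]$, and set $\Theta_n=\theta^{t_1+\dots+t_n}$. There are $\lambda>0$, a uniformly elliptic $A$ and a compact set $K\subset D$ such that, for the integrand \eqref{model} with the source \eqref{source}:
\begin{itemize}
\item[(a)]$J$ has only one minimizer $u$;
\item[(b)]$K$ is the disjoint union of $m$ copies of itself, scaled by $\rho$;
\item[(c)]the set $\O=\{u\ne0\}$ satisfies, for $x\in K$, $n$ large and $\rho^{n+1}<r\le\rho^n$,
$$c\,\Theta_nr^{d-1}\le P\big(\O;B_r(x)\big)\le C\theta^nr^{d-1};$$
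\item[(d)]$\|A-\mathrm{Id}\|\le C\sup_nt_n$, and $A$ is continuous if $t_n\to0$.
\end{itemize}
The constants $c,C>0$ do not depend on the sequence $(t_n)$.
\end{prop}

\begin{proof}
Let $\Phi^t$ be given by Lemma \ref{lconc}. Fix $\lambda\le\lambda_0$ such that $p'\lambda<\det D\Phi^t$ on $B$ for all $t\in[0,1]$.

We start from $(U,\nabla U,\Sigma)$ and call $B_0$ the {\it active} cell of generation $0$. At step $n\ge1$ we insert the block defined by $\Phi^{t_n}$ in every active cell of generation $n-1$. Each insertion creates $m+1$ cells of radius $R\rho^n$ and intensity $\Theta_n$. The first $m$ of them are the active cells of generation $n$. The last is a {\it spare} cell of generation $n$, and in it we insert the block of Proposition \ref{pcrumple} with
$$\eps=\eps_0t_n,\qquad\mu=p'\lambda\,\Theta_n^{-p'}.$$
Let $(u_n,E_n,\sigma_n)$ be the triple after step $n$. Let $K$ be the set of points that lie in active cells of all generations. It is compact, satisfies (b), and is negligible because $m\rho^d<1$.

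Step $n+1$ acts only in the $m^n$ active cells of generation $n$. In these cells $|\nabla u_j|^p+|\sigma_j|^{p'}\le C\theta^{np'}$ for $j=n,n+1$. By \eqref{param},
\[\begin{split}
\int_D\big(|\nabla(u_{n+1}-u_n)|^p+|\sigma_{n+1}-\sigma_n|^{p'}\big)\,dx&\le Cm^n\rho^{nd}\theta^{np'}\\
&=C\big(m\theta\rho^{d-1}\big)^n\big(\theta^{1/(p-1)}\rho\big)^n\le C4^{-n}.
\end{split}\]
Hence $u_n\to u$ in $W^{1,p}_0(D)$ and $\sigma_n\to\sigma$ in $L^{p'}$, with $-\dive\sigma=g$. Near each point outside $K$ the triples are eventually independent of $n$, and this defines $E$.

We set $A=\M(E,\sigma)$ in $B_0\setminus K$ and $A=\mathrm{Id}$ elsewhere. Then $A$ is continuous outside $K$. The matrices $\M$ of the blocks defined by $\Phi^t$ are elliptic uniformly in $t\in[0,1]$, and lie within $Ct$ of the identity. By \eqref{scaling} and Proposition \ref{pcrumple}, $A$ is uniformly elliptic and $\|A-\mathrm{Id}\|\le C\sup_{j>n}t_j$ in the active cells of generation $n$. This proves (d).

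By \eqref{scaling}, the triple has threshold $p'\lambda$ in every spare cell. Almost everywhere in the rest of $B_0$ we have $u\ne0$ and $\sigma\cdot E>p'\lambda$, by the choice of $\lambda$ and because active cells have intensity at least $1$. Proposition \ref{pcalib} gives (a).

By Proposition \ref{pcrumple}, the perimeter of $\O$ in a spare cell of generation $n$ is comparable to $\rho^{n(d-1)}\Theta_n$. Let $x\in K$ and $\rho^{n+1}<r\le\rho^n$. The ball $B_r(x)$ contains the active cell of generation $n+1$ to which $x$ belongs, and hence a spare cell of generation $n+2$. This gives the lower bound in (c).

For the upper bound fix $k$ with $\rho^k\le R/2$, and let $n\ge k$. The point $x$ lies in the concentric half of each active cell that contains it, so $B_r(x)$ is contained in an active cell of generation $n-k$. Up to a negligible set, the complement of $\O$ in this cell is the union of the pools of the spare cells inside it. By the countable subadditivity of the perimeter, and since $m\theta\rho^{d-1}\le c_0<1$,
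$$P\big(\O;B_r(x)\big)\le C\sum_{j\ge0}m^j\big(\theta\rho^{d-1}\big)^{n-k+1+j}\le C\theta^nr^{d-1}.\qedhere$$
\end{proof}

\begin{theo}\label{tmeas}
Let $d\ge2$, $p>1$, $\max\{d-p,0\}<\beta<d-1$ and $0<\gamma<\beta$. There is an integrand \eqref{model} on the ball $D$, with $A$ uniformly elliptic, $g\in C^\infty(\overline D)$ and $\lambda>0$, for which the optimal domain $\O$ is unique up to Lebesgue negligible sets and satisfies
$$cr^\beta\le P\big(\O;B_r(x)\big)\le Cr^\beta$$
for all small $r$ and all $x$ in a compact set $K\subset D$ of Hausdorff dimension $\gamma$.
\end{theo}

\begin{proof}
Set $\rho=m^{-1/\gamma}$ and $\theta=\rho^{\beta-d+1}$. As $m\to\infty$,
$$(m+1)\theta\rho^{d-1}\le2\rho^{\beta-\gamma}\to0,\qquad\theta^{1/(p-1)}\rho=\rho^{(\beta-d+p)/(p-1)}\to0.$$
So for $m$ large we have $\theta>1$ and \eqref{param} holds. We apply Proposition \ref{pmain} with $t_n=1$ for all $n$. Both sides of (c) are then comparable to $r^\beta$, and the self-similar set $K$ has dimension $\log m/\log(1/\rho)=\gamma$.
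\end{proof}

\begin{theo}\label{tcont}
Let $d\ge2$, $p>1$ and $\delta>0$. Let $\omega:(0,1]\to[1,\infty)$ satisfy $\lim_{r\to0}r^\eta\omega(r)=0$ for every $\eta>0$. There is an integrand \eqref{model} on the ball $D$, with $A$ continuous and uniformly elliptic, $\|A-\mathrm{Id}\|\le\delta$, $g\in C^\infty(\overline D)$ and $\lambda>0$, for which the optimal domain $\O$ is unique up to Lebesgue negligible sets and satisfies
$$P\big(\O;B_r(x_0)\big)\ge c\,\omega(r)\,r^{d-1}$$
at some point $x_0\in D$, for all small $r$.
\end{theo}

\begin{proof}
Take $m=1$, $\theta=2$ and $\rho$ so small that \eqref{param} holds. Then $K$ is a single point $x_0$. By assumption the numbers
$$b_n=\sup\big\{\log_2\omega(r):\rho^{n+1}<r\le\rho^n\big\}$$
satisfy $b_n/n\to0$. For $\tau\in(0,1]$ set $t_n=\min\{\tau,\ 1/n+\sup_{j\ge n}b_j/j\}$. This sequence is nonincreasing and tends to zero, so $t_1+\dots+t_n\ge nt_n\ge b_n$ for large $n$. Hence $\Theta_n\ge\omega(r)$ for $\rho^{n+1}<r\le\rho^n$. Proposition \ref{pmain}, with $\tau$ small, gives the result.
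\end{proof}

\begin{rema}
We always have $P(\O;B_r)\le\HH^{d-1}(\partial\O\cap B_r)$. So, for $p\le d$, the number $d-p$ in Theorem \ref{tupper} cannot be replaced by a larger one, and for $p\ge d$ no positive exponent works for all integrands. The dimension in Theorem \ref{tmeas} is optimal except possibly for the endpoint: the perimeter is locally finite, so the lower bound on $K$ and a covering argument give $\HH^\beta(K)<\infty$. By Corollary \ref{cupper}, the growth restriction on $\omega$ in Theorem \ref{tcont} is necessary, and in both theorems the state has to change sign.
\end{rema}

\begin{rema}
Our matrices are anisotropic, and we have no control on the modulus of continuity of $A$ in Theorem \ref{tcont}. We do not know whether $A$ can be taken scalar, or which modulus of continuity is the weakest that implies \eqref{ahl}.
\end{rema}

\section{Optimal domains whose boundary has positive volume}\label{sfat}

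A source in $L^q$ with $q>d/p$ is enough for the optimal domain to be open \cite{bs}. Theorem \ref{tupper} requires $q=d$, and this is needed even for constant coefficients.

\begin{exam}\label{exfat}
Let $D$ be any bounded domain and let $\eps>0$. Running through a dense sequence of $D$, we select disjoint closed balls $\overline{B_{2r_i}(x_i)}\subset D$, with $r_i\le\eps2^{-i}$, whose union is dense in $D$. We set
$$\sigma=-\sum_i\Big(2-\frac{|x-x_i|}{r_i}\Big)^+\frac{x-x_i}{|x-x_i|},\qquad g=-\dive\sigma.$$
Since $|g|\le C/|x-x_i|$ in the $i$-th ball and $g=0$ elsewhere, we have $g\in L^q(D)$ for every $q<d$. Consider the integrand
$$f(x,s,z)=\frac1p|z|^p-g(x)s+\frac1{p'}.$$
By the Young inequality, every $v\in W^{1,p}_0(D)$ satisfies
$$J(v)=\int_{\{v\ne0\}}\Big[\frac1p|\nabla v|^p-\sigma\cdot\nabla v+\frac1{p'}\Big]dx\ge\frac1{p'}\int_D\min\big\{0,1-|\sigma|^{p'}\big\}\,dx.$$
Let $\O=\bigcup_iB_{r_i}(x_i)$. We have $|\sigma|>1$ a.e. in $\O$ and $|\sigma|<1$ a.e. outside. So equality holds exactly when $\{v\ne0\}=\O$ and $|\nabla v|^{p-2}\nabla v=\sigma$ in $\O$, up to negligible sets. This happens for exactly one function, namely
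$$u(x)=\int_{|x-x_i|}^{r_i}(2-t/r_i)^{1/(p-1)}\,dt\quad\hbox{in }B_{r_i}(x_i),\qquad u=0\quad\hbox{outside }\O.$$
Hence $\O$ is the optimal domain, and it is open and has finite perimeter. On the other hand, each point of $D$ outside all the balls $\overline{B_{2r_i}(x_i)}$ is a limit of centers $x_i$, and so it belongs to $\partial\O$. Therefore $|\partial\O|\ge|D|-C\eps^d$.
\end{exam}

\begin{thebibliography}{99}

\bib{ac}{H.W. Alt, L.A. Caffarelli}{Existence and regularity for a minimum problem with free boundary}{J. Reine Angew. Math. {\bf325} (1981), 105--144}

\bib{acf}{H.W. Alt, L.A. Caffarelli, A. Friedman}{Variational problems with two phases and their free boundaries}{Trans. Amer. Math. Soc. {\bf282} (1984), 431--461}

\bib{afp}{L. Ambrosio, N. Fusco, D. Pallara}{Functions of Bounded Variation and Free Discontinuity Problems}{Oxford University Press (2000)}

\bib{bhp}{T. Brian\c con, M. Hayouni, M. Pierre}{Lipschitz continuity of state functions in some optimal shaping}{Calc. Var. Partial Differential Equations {\bf23} (2005), 13--32}

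\bib{bu}{D. Bucur}{Minimization of the $k$-th eigenvalue of the Dirichlet Laplacian}{Arch. Ration. Mech. Anal. {\bf206} (2012), 1073--1083}

\bib{bv}{D. Bucur, B. Velichkov}{Multiphase shape optimization problems}{SIAM J. Control Optim. {\bf52} (2014), 3556--3591}

\bib{bs}{G. Buttazzo, H. Shrivastava}{Optimal shapes for general integral functionals}{Ann. H. Lebesgue {\bf3} (2020), 261--272; arXiv:1803.09310}

\bib{dest1}{G. David, M. Engelstein, M. Smit Vega Garcia, T. Toro}{Regularity for almost-minimizers of variable coefficient Bernoulli-type functionals}{Math. Z. {\bf299} (2021), 2131--2169}

\bib{dest2}{G. David, M. Engelstein, M. Smit Vega Garcia, T. Toro}{Branch points for (almost-)minimizers of two-phase free boundary problems}{Forum Math. Sigma {\bf11} (2023)}

\bib{det}{G. David, M. Engelstein, T. Toro}{Free boundary regularity for almost-minimizers}{Adv. Math. {\bf350} (2019), 1109--1192}

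\bib{dm}{G. David, S. Mayboroda}{Good elliptic operators on Cantor sets}{Adv. Math. {\bf383} (2021); arXiv:2007.01745}

\bib{db}{E. DiBenedetto}{$C^{1+\alpha}$ local regularity of weak solutions of degenerate elliptic equations}{Nonlinear Anal. {\bf7} (1983), 827--850}

\bib{dt}{E. DiBenedetto, N.S. Trudinger}{Harnack inequalities for quasi-minima of variational integrals}{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire {\bf1} (1984), 295--308}

\bib{dpt}{D. dos Prazeres, E.V. Teixeira}{Cavity problems in discontinuous media}{Calc. Var. Partial Differential Equations {\bf55} (2016); arXiv:1512.02002}

\bib{gg}{M. Giaquinta, E. Giusti}{Quasi-minima}{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire {\bf1} (1984), 79--107}

\bib{giu}{E. Giusti}{Direct Methods in the Calculus of Variations}{World Scientific (2003)}

\bib{jmv}{T. Jin, V. Maz'ya, J. Van Schaftingen}{Pathological solutions to elliptic problems in divergence form with continuous coefficients}{C. R. Math. Acad. Sci. Paris {\bf347} (2009), 773--778}

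\bib{kl}{M. Keldysh, M. Lavrentiev}{Sur la repr\'esentation conforme des domaines limit\'es par des courbes rectifiables}{Ann. Sci. \'Ecole Norm. Sup. {\bf54} (1937), 1--38}

\bib{lv}{J.L. Lewis, A. Vogel}{On pseudospheres}{Rev. Mat. Iberoamericana {\bf7} (1991), 25--54}

\bib{me}{N.G. Meyers}{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}{Ann. Scuola Norm. Sup. Pisa {\bf17} (1963), 189--206}

\end{thebibliography}

\end{document}
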